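# On the cost of random design and the optimal shrinkage of curve estimators

Claude

*Autonomous unpublished manuscript*

A random design leaves gaps in the data, and a standard remedy is to shrink a smoother towards a more stable estimator. To first order, a well-chosen remedy makes the gaps harmless. We determine the second-order cost that no remedy can avoid. The setting is integrated squared error over Sobolev-type ellipsoids, with Gaussian errors and a known design distribution. Suppose the optimal smoother has $D$ degrees of freedom, with $D$ large and $D/n$ small. Then the minimax risk over all estimators equals Pinsker's white-noise risk plus an explicit term of size $\sigma^2D^2/n^2$, with error $O(\sigma^2D^3/n^3+\sigma^2/n)$, uniformly in the error variance $\sigma^2$. For periodic Sobolev balls and uniform design, with $\sqrt n\ll D\ll n$, randomness of the design therefore costs asymptotically one observation per degree of freedom. At a fixed noise level, this range corresponds to smoothness less than half the dimension. The bound is attained by repeated leave-one-out shrinkage towards proper curve estimators.

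*Keywords:* Deficiency, mean integrated squared error, minimax risk, Pinsker's theorem, second-order efficiency, shrinkage, sparse design, $U$-statistic

## 1. Introduction

Local smoothers become unstable where design points happen to be scarce, and the unconditional variance of a local linear estimator can be infinite (Seifert and Gasser, 1996). Remedies include ridging (Fan, 1993), interpolation (Hall and Turlach, 1997) and shrinkage. Cheng, Hall and Titterington (1997) proposed adding a pseudo-observation taken from a second curve estimator, and argued that this is safer than shrinking towards the origin. They proved that the unconditional mean squared error then has its classical asymptotic form. Hall and Marron (1997) found which amounts of shrinkage preserve that form.

These results are of first order, so they cannot distinguish between successful remedies, although simulations do. Minimax theory has the same limitation. Pinsker's (1980) constant for the white-noise model is also the constant for equispaced regression (Nussbaum, 1985) and for random design (Efromovich, 1996). Two questions are left open. How much of the damage done by a random design is unavoidable? And what form of shrinkage removes the rest?

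We answer both for integrated squared error over ellipsoids, with Gaussian errors and known design distribution. To second order, a random design acts like extra noise whose variance at $x$ is the mean squared error of the optimal estimator at $x$. For example, take a uniform design and a periodic Sobolev ball of order $\beta<d/2$ in $d$ dimensions, with fixed radius and error variance $\sigma^2$. Then the minimax risk $R$ and its white-noise counterpart $R_0$ satisfy

$$
R=R_0+\{1+o(1)\}\,\frac{2\beta}{2\beta+d}\,\frac{R_0^2}{\sigma^2}. \tag{1}
$$

If $\beta\ge d/2$, we show instead that $R-R_0=O(n^{-1})$. The dividing line is the one above which the two experiments are known to be asymptotically equivalent (Brown *et al.*, 2002; Reiss, 2008). Formula (1) extends to every $\beta>0$ in two cases: when the noise decreases at a suitable rate, and when only estimators linear in the responses are allowed.

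The closest earlier work is as follows. Pathak, Wainwright and Xiao (2024) characterized the minimax risk for general ellipsoids and random designs, to within a constant factor. Mourtada (2022) found the exact minimax risk in unconstrained finite-dimensional linear models, where a fourth moment of the design governs the second-order term. Dicker (2016) treated spheres with Gaussian covariates. The idea that estimation error feeds back as noise appears in approximations to Gaussian process learning curves (Sollich and Halees, 2002). It has been made rigorous for ridge regression under concentration assumptions on the features (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024). Those results describe a particular estimator, whereas (1) is a statement about all estimators. Refinements of Pinsker's theorem within the white-noise model include Belitser and Levit (1995) and Allard (2025). We know of no previous determination of the second-order effect of random design on a nonparametric minimax risk.

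Our method starts from the pseudo-observations of Cheng *et al.* (1997). Let $Y_i=g(X_i)+e_i$ for $1\le i\le n$. The $X_i$ are independent with distribution $\mu$, and the $e_i$ are independent $N(0,\sigma^2)$ variables, independent of the design. Write $\|\cdot\|$ for the norm of $L^2(\mu)$, and $\mu_n$ for the empirical distribution of the design. Let $Hg(x)=\int K(x,y)g(y)\,d\mu(y)$ be the smoother that we would use if there were no gaps. Given a target $\tilde g$, put

$$
\hat g(x)=n^{-1}\sum_{i=1}^nK(x,X_i)Y_i+\int K(x,y)\,\tilde g(y)\,d(\mu-\mu_n)(y). \tag{2}
$$

The data are thus augmented by pseudo-observations $(y,\tilde g(y))$, with signed weight equal to the local shortfall of design points. If $K$ is a normalized window and $\tilde g$ is held at $\tilde g(x)$ across it, then (2) is the local constant version of the estimator of Cheng *et al.*, with that shortfall as its shrinkage parameter.

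Define $w(y)=\int K(x,y)^2\,d\mu(x)$. For a non-random target, direct calculation gives

$$
E\|\hat g-g\|^2=\|Hg-g\|^2+n^{-1}\int w\,\{\sigma^2+(\tilde g-g)^2\}\,d\mu-n^{-1}\|H(\tilde g-g)\|^2. \tag{3}
$$

So the squared error of the target is added to the noise variance. Shrinkage towards the origin replaces $\sigma^2$ by $\sigma^2+g^2$, which is a first-order loss. The best one could hope for is a target that is itself efficient. We shall show that this can be arranged without splitting the sample, and that no estimator does better to second order.

Section 2 defines the estimator and states the main results. Section 3 evaluates them for particular designs. The theorems are proved in the Appendix.

## 2. Methodology

Let $\phi_1,\phi_2,\ldots$ be a real orthonormal basis of $L^2(\mu)$, let $1=a_1\le a_2\le\cdots$, and put

$$
\mathcal G=\Big\{g=\sum\theta_k\phi_k:\ \sum a_k^2\theta_k^2\le L^2\Big\}.
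$$

The normalization $a_1=1$ can always be arranged by rescaling $L$. We assume that, for some $\gamma,c_0,C_0>0$ and all $u\ge1$,

$$
\sup_x\sum_{a_k\le u}\phi_k(x)^2\le C_0u^\gamma,\qquad \#\{k:a_k\le u\}\ge c_0u^\gamma. \tag{C}
$$

For Sobolev balls of order $\beta$ in $d$ dimensions, $\gamma=d/\beta$. Examples are given in Section 3.

Let
$$
R=\inf_{\hat g}\sup_{g\in\mathcal G}E\|\hat g-g\|^2 ,
$$
where the expectation is unconditional and $\hat g$ may depend on $\mu$, $\sigma$ and $\mathcal G$. Let $R_{\rm lin}$ be the same quantity for estimators linear in the $Y_i$, with coefficients depending arbitrarily on the design. Let $R_0$ be the minimax risk over all estimators in the white-noise model, where each $\theta_k$ is observed with an independent $N(0,s)$ error and $s=\sigma^2/n$.

Define $t>1$ by $s\sum a_k(t-a_k)_+=L^2$. Pinsker's smoother $H$ multiplies $\theta_k$ by $\ell_k=(1-a_k/t)_+$. Put

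$$
D=\sum\ell_k,\qquad \rho=sD,\qquad \kappa=D/n .
$$

Here $D$ is the number of degrees of freedom, and $\rho$ is the minimax risk of linear estimators in white noise (Pinsker, 1980). The ratio $\kappa$ measures design sparseness: for a smoother with bandwidth $h$ it is of size $(nh^d)^{-1}$. Finally, let

$$
w(x)=\sum\ell_k^2\phi_k(x)^2,\qquad v(x)=s\sum\ell_k\phi_k(x)^2,\qquad \Delta=n^{-1}\int w\,v\,d\mu. \tag{4}
$$

The function $v$ is the pointwise mean squared error of $H$ in white noise, averaged over Pinsker's Gaussian prior. Comparison with (3) shows that $\Delta$ is the effect of increasing the noise variance from $\sigma^2$ to $\sigma^2+v(x)$.

**Theorem 2.1.** *Assume* (C). *There are positive constants $C$, $D_0$ and $\kappa_0$, depending only on $\gamma$, $c_0$ and $C_0$, with the following property. For all $n$, $\sigma$ and $L$ such that $D\ge D_0$ and $\kappa\le\kappa_0$, we have $C^{-1}\rho\kappa\le\Delta\le C\rho\kappa$ and*

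$$
-C(\rho\kappa^2+\sigma^2/n)\le R-\rho-\Delta\le C\rho\kappa^2, \tag{5}
$$

$$
-C(\rho\kappa^2+\rho/n)\le R_{\rm lin}-\rho-\Delta\le C\rho\kappa^2, \tag{6}
$$

$$
-C\sigma^2/n\le R_0-\rho\le0. \tag{7}
$$

Thus $R_{\rm lin}-\rho\sim\Delta$ whenever $D\to\infty$ and $\kappa\to0$. If also $D^2/n\to\infty$, then $R-R_0\sim\Delta$.

The theorem also covers designs with a bounded number of points per degree of freedom. If $D\to\infty$ and $\kappa$ tends to a sufficiently small positive limit, then $\liminf R/R_0>1$. In that regime Pinsker's constant cannot be attained by any estimator.

The size of the term $\sigma^2/n$ is essential to these conclusions. The usual proof of Pinsker's theorem deflates a Gaussian prior until it lies inside $\mathcal G$ with high probability. That loses a fraction of order at least $D^{-1/2}$ of the risk, which can conceal $\Delta$. We move the prior onto the boundary of $\mathcal G$ instead, and lose only a fraction $O(D^{-1})$.

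We now construct the estimator. Let $H_1,\ldots,H_m$ be smoothers with kernels $K_1,\ldots,K_m$, where $m\le n-1$. The version of (2) based on observation $i$ and smoother $j$ is

$$
T_i^{(j)}\tilde g=K_j(\cdot,X_i)\{Y_i-\tilde g(X_i)\}+H_j\tilde g .
$$

Define

$$
\hat g=\frac{(n-m)!}{n!}\sum T^{(1)}_{i_1}T^{(2)}_{i_2}\cdots T^{(m)}_{i_m}\,0, \tag{8}
$$

where the sum is over ordered $m$-tuples of distinct indices. In words, the smoother $H_1$ is shrunken towards a leave-one-out version of $H_2$, which is shrunken towards a leave-two-out version of $H_3$, and so on. Only the last is shrunken towards the origin.

Multilevel correction of residuals on independent samples was used by Krieg (2019) for noiseless approximation. Averaging over distinct indices to obtain orthogonal terms is familiar from higher-order influence functions (Robins *et al.*, 2008).

Put $H_{m+1}=0$ and $K_{m+1}=0$, and define

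$$
w_j(y)=\int K_j(x,y)^2d\mu(x),\qquad \omega_j=\sup w_j,
$$

$$
M_j(x)=(H_jg-g)(x)^2+s\int K_j(x,y)^2d\mu(y),\qquad r_j=\int M_j\,d\mu .
$$

Thus $r_j$ is the risk of $H_j$ in white noise.

**Theorem 2.2.** *Suppose $g\in L^2(\mu)$ and $\omega_1,\ldots,\omega_m<\infty$. The errors need not be Gaussian, provided they are independent and identically distributed with mean zero and variance $\sigma^2$, and independent of the design. Then the estimator* (8) *satisfies*

$$
E\|\hat g-g\|^2\le r_1+\frac1{n-1}\int w_1M_2\,d\mu+\sum_{j=2}^m\binom{n-1}{j}^{-1}\omega_1\cdots\omega_j\,r_{j+1}. \tag{9}
$$

The upper bounds in (5) and (6) are attained by the following choice. For $j\ge2$, let $H_j$ be Pinsker's smoother with $t$ replaced by $t_j=2^{2-j}t$, and let $m$ be the last $j$ for which $t_j>1$. In particular $H_2=H$. Let $V$ denote multiplication by $w/n$, and let $\Pi$ be the projection onto the span of $\{\phi_k:a_k<2t\}$. Take

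$$
H_1=H+\tfrac12\,\Pi V\Pi(I-H). \tag{10}
$$

The correction in (10) reduces the bias slightly where $w$ is large, that is, where the design is sparse relative to the smoother. It may be omitted if $w$ is constant. If $L/\sigma$ is bounded, three steps suffice: with $m=3$ and $H_2=H_3=H$, the last sum in (9) is $O(\rho\kappa^2+L^2\kappa^3)=O(\rho\kappa^2)$.

## 3. Properties for particular designs

First let $\mu$ have an infinitely differentiable positive density $f$ on the torus $[0,1]^d$. For any $\beta>0$, let $\mathcal G$ be the Sobolev ball

$$
\int\{(1-\nabla^2)^{\beta/2}g\}^2\,dx\le L^2 .
$$

The $\phi_k$ and $a_k^2$ are then the eigenfunctions and eigenvalues of $f^{-1}(1-\nabla^2)^\beta$ in $L^2(\mu)$.

We use the local Weyl law (Hörmander, 1968; see Seeley, 1967, for the reduction to operators of order one). Consider a positive elliptic classical pseudodifferential operator on a closed manifold, self-adjoint with respect to a smooth density $f$, with principal symbol $p(x,\xi)$. The law states that $f(x)$ times the sum of $\phi_k(x)^2$ over eigenvalues at most $\lambda$ is asymptotic to $(2\pi)^{-d}\operatorname{vol}\{\xi:p(x,\xi)\le\lambda\}$, uniformly in $x$. Here $p=|\xi|^{2\beta}/f$. Hence, with $\gamma=d/\beta$ and a constant $c>0$,

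$$
\sum_{a_k\le u}\phi_k(x)^2\sim c\,u^\gamma f(x)^{\gamma/2-1}\quad\text{uniformly in }x, \tag{11}
$$

and (C) holds. For $f\equiv1$ this is simply a count of lattice points. Define

$$
J(f)=\int f^{d/\beta-1}\Big/\Big(\int f^{d/(2\beta)}\Big)^2,\qquad
\Delta^*=\frac{2\beta}{2\beta+d}\,J(f)\,\frac{\rho^2}{\sigma^2}.
$$

**Corollary 3.1.** *In this periodic setting, let $\sigma$ and $L$ depend on $n$ in any way such that $D\to\infty$ and $D/n\to0$. Then:*

(a) $R_{\rm lin}-\rho\sim\Delta^*$;

(b) *if $D^2/n\to\infty$, then $R-R_0\sim\Delta^*$;*

(c) *if $D^2=O(n)$, then $R-R_0=O(\sigma^2/n)$.*

*Proof.* Summation by parts in (11) gives, uniformly in $x$,

$$
\sum\ell_k\phi_k^2\sim \frac{c\,t^\gamma f^{\gamma/2-1}}{\gamma+1},\qquad
w\sim\frac{2}{\gamma+2}\sum\ell_k\phi_k^2 .
$$

Substituting in (4), and using $D=\int\sum\ell_k\phi_k^2\,d\mu$, we obtain $\Delta\sim\Delta^*$. Now apply Theorem 2.1. $\square$

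For fixed $\sigma$ and $L$ we have $D\asymp n^{d/(2\beta+d)}$. So (b) applies exactly when $\beta<d/2$, and it gives (1).

By the Cauchy–Schwarz inequality $J(f)\ge1$, with equality for the uniform design. In the setting usually associated with local linear smoothing, $d=1$ and $\beta=2$, we have $J(f)=\int f^{-1/2}/(\int f^{1/4})^2$. This quantifies the additional cost of regions of low design density.

The cost can also be expressed as a deficiency, in the sense of Hodges and Lehmann (1970). Regard $\rho$ and $\ell_k$ as functions of $s$. Since $\rho(s)$ is a minimum over filters of functions affine in $s$, for $s'>s$ we have

$$
(s'-s)\sum\ell_k(s')^2\le\rho(s')-\rho(s)\le(s'-s)\sum\ell_k(s)^2 .
$$

If $s'/s\to1$, both sums are asymptotic to $2D/(\gamma+2)$. Taking $s'=\sigma^2/\{n-J(f)D\}$ gives $\rho(s')-\rho(s)\sim\Delta^*$. In case (b), therefore, $R$ agrees to within $o(\Delta^*)$ with the white-noise minimax risk for sample size

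$$
n-J(f)\,D .
$$

For the uniform design, one observation is lost for each degree of freedom.

This loss is caused by the irregularity of the design and not by its discreteness. To see this, take $f\equiv1$ and replace the design by a uniformly shifted lattice of $n=r^d$ points. Index the Fourier coefficients by $k\in\mathbb Z^d$, and multiply the empirical coefficients by $\ell_k$. The risk is

$$
s\sum\ell_k^2+\sum_k|\theta_k|^2\Big\{(1-\ell_k)^2+\sum_{k'\equiv k\ (\mathrm{mod}\ r),\ k'\ne k}\ell_{k'}^2\Big\}.
$$

For small $\kappa$, the support of $\ell$ lies in a ball whose radius is a small multiple of $r$. The inner sum is then at most 1, and it vanishes unless $a_k^2\ge2t^2$. So the quantity in braces is always at most $a_k^2/t^2$, and the maximum risk is at most $\rho$.

Theorem 2.1 does not require periodicity. Let $\mu$ have a density bounded above and away from zero on a bounded Lipschitz domain, and let $\mathcal G$ be a ball in the Sobolev space $W^{\beta,2}$, for an integer $\beta>d/2$. For $q$ in the span of $\{\phi_k:a_k\le u\}$, the Gagliardo–Nirenberg inequality gives

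$$
\sup q^2\le C\|q\|^{2-\gamma}\|q\|_{W^{\beta,2}}^\gamma\le Cu^\gamma\|q\|^2 .
$$

This is the first part of (C). The second follows from the min–max principle, applied to disjoint bumps of width proportional to $u^{-1/\beta}$. Edge effects are then included in $\rho$ and $\Delta$.

Theorem 2.2 also applies to local linear smoothing itself. Take such a density on $[0,1]$, and let $g$ have two bounded derivatives. Let $H_j$ be the population local linear smoother with biweight kernel and bandwidth $h_j=2^{j-1}h$, stopping at the first $h_m\ge1$. The standard bounds are $\omega_j=O(h_j^{-1})$ and $r_j=O\{h_j^4+\sigma^2/(nh_j)\}$. For large $n$ and $n^{-1}\le h\le1$, inequality (9) then gives

$$
E\|\hat g-g\|^2\le r_1+O\big[(nh)^{-1}\{h^4+\sigma^2/(nh)\}\big].
$$

Thus the unconditional risk exceeds the white-noise risk of the local linear smoother by at most a term smaller, by a factor $(nh)^{-1}$, than the classical rate.

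Some limitations should be noted. The estimator uses $\mu$, and its optimal tuning uses $\sigma$ and $\mathcal G$. We have not studied adaptation or numerical performance. When $\kappa$ stays bounded away from zero, Theorem 2.1 determines the risk only to within relative error $O(\kappa^2+D^{-1})$. When $D^2=O(n)$, it identifies the second-order term only among linear estimators.

## Appendix: Proofs of Theorems 2.1 and 2.2

Throughout, $c$, $C$ and the constants implied by $O$ and $\asymp$ depend only on $\gamma$, $c_0$ and $C_0$. We take $D_0$ large and $\kappa_0$ small. The operator, Hilbert–Schmidt and trace norms are written $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$.

### A.1. Preliminaries

Let $N(u)=\#\{k:a_k\le u\}$. Integrating the first part of (C) gives $N(u)\le C_0u^\gamma$ for all $u>0$. Since $D\le N(t)$, the cutoff $t$ is large. Also $D\ge\sum\ell_k^2\ge N(t/2)/4$. Hence

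$$
D\asymp\sum\ell_k^2\asymp N(2t)\asymp t^\gamma,\qquad \sup_x\sum_{a_k\le2t}\phi_k(x)^2\le CD. \tag{A.1}
$$

This gives $\Delta\le C\rho\kappa$. In the other direction, $\int wv\,d\mu\ge s\int w^2d\mu\ge s(\sum\ell_k^2)^2$, so $\Delta\ge c\rho\kappa$.

When $\ell_k>0$ we have $a_k=t(1-\ell_k)$. The definition of $t$ therefore gives

$$
L^2=st^2\sum\ell_k(1-\ell_k),\qquad \rho=L^2/t^2+s\sum\ell_k^2. \tag{A.2}
$$

Since $1-\ell_k\le a_k/t$, we have $\|g-Hg\|^2\le L^2/t^2$ on $\mathcal G$. Thus $R_0\le\rho$.

### A.2. Proof of Theorem 2.2

Put

$$
b_j=H_jg-g,\qquad \xi_i^{(j)}=K_j(\cdot,X_i)e_i,\qquad W_i^{(j)}u=H_ju-K_j(\cdot,X_i)u(X_i).
$$

For non-random $u\in L^2(\mu)$,

$$
EW_i^{(j)}u=0,\qquad E\|W_i^{(j)}u\|^2\le\int w_ju^2d\mu\le\omega_j\|u\|^2. \tag{A.3}
$$

Moreover, $T_i^{(j)}\tilde g-g=b_j+\xi_i^{(j)}+W_i^{(j)}(\tilde g-g)$. Iterating, and noting that $b_{m+1}=-g$, we obtain

$$
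T^{(1)}_{i_1}\cdots T^{(m)}_{i_m}0-g=\sum_{j=0}^mB_j+\sum_{j=0}^{m-1}E_j,
$$

where

$$
B_j=W^{(1)}_{i_1}\cdots W^{(j)}_{i_j}\,b_{j+1},\qquad
E_j=W^{(1)}_{i_1}\cdots W^{(j)}_{i_j}\,\xi^{(j+1)}_{i_{j+1}} .
$$

By (A.3), each of these terms has mean zero in each pair $(X_i,e_i)$ on which it depends, when the others are held fixed.

Let $\bar B_j$ and $\bar E_j$ be the averages over tuples of distinct indices. These averages are mutually orthogonal. Indeed, for two terms of the same type but different orders, one involves an observation that the other does not. Terms of different types are orthogonal because $\bar B_j$ depends only on the design and $\bar E_j$ is linear in the errors.

Symmetrizing $B_j$ in its $j$ arguments does not increase its mean square, and different $j$-subsets of the sample then contribute orthogonal terms. Hence

$$
E\|\bar B_j\|^2\le\binom nj^{-1}E\|B_j\|^2\le\binom{n-1}j^{-1}E\|B_j\|^2 .
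$$

In $\bar E_j$, terms with different values of $i_{j+1}$ involve different errors, and so are orthogonal. Applying the preceding argument conditionally on observation $i_{j+1}$ gives

$$
E\|\bar E_j\|^2\le n^{-1}\binom{n-1}j^{-1}E\|E_j\|^2 .
$$

Set $E_m=0$. Then $E\|B_0\|^2+n^{-1}E\|E_0\|^2=r_1$. For $j\ge1$, repeated conditional use of (A.3) gives

$$
E\|B_j\|^2+n^{-1}E\|E_j\|^2\le\omega_1\cdots\omega_{j-1}\int w_jM_{j+1}\,d\mu .
$$

Summing over $j$ proves (9). $\square$

### A.3. The upper bounds in (5) and (6)

We apply (9) with the smoothers specified at (10). The resulting estimator is linear in the $Y_i$. By (A.1), $m\le C\log D$, and so $m\le n-1$.

By (A.1) we have $\|V\|_{\rm op}\le C\kappa\le1$. Hence

$$
\|H_1-H\|_{\rm op}\le C\kappa,\qquad \|H_1-H\|_{\rm HS}^2\le C\kappa^2D .
$$

Put $\pi_y=\sum_{a_k<2t}\phi_k(y)\phi_k$, so that $\|\pi_y\|^2\le CD$. Since $w_1(y)=\|H_1\pi_y\|^2$ and $w(y)=\|H\pi_y\|^2$,

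$$
\sup_y\big|w_1(y)/(n-1)-w(y)/n\big|\le C\kappa^2. \tag{A.4}
$$

We first bound the last sum in (9). For $1\le j\le m$ we have $\omega_j\le C2^{-\gamma j}D$. For $2\le j\le m+1$ and $g\in\mathcal G$,

$$
r_j\le L^2/t_j^2+s\sum\ell_k^2\le4^j\rho .
$$

Also $\binom{n-1}j\ge\{n/(2j)\}^j$. The sum is therefore at most

$$
C\rho\sum_{j\ge2}(Cj\kappa)^j\,2^{-\gamma j(j+1)/2}\le C\rho\kappa^2. \tag{A.5}
$$

Now consider the first two terms in (9). Put $u=(I-H)g$, so that $\|u\|^2\le\rho$, $M_2=u^2+sw$ and $\int M_2\,d\mu\le\rho$. Since $I-H_1=(I-\frac12\Pi V\Pi)(I-H)$,

$$
\|H_1g-g\|^2=\|u\|^2-\langle\Pi u,V\Pi u\rangle+O(\rho\kappa^2).
$$

Write $V_{kk}=\langle\phi_k,V\phi_k\rangle$. The variance part of $r_1$ is

$$
s\|H_1\|_{\rm HS}^2=s\sum\ell_k^2+s\sum\ell_k(1-\ell_k)V_{kk}+O(\rho\kappa^2).
$$

By (A.4),

$$
\frac1{n-1}\int w_1M_2\,d\mu=\langle u,Vu\rangle+s\sum\ell_k^2V_{kk}+O(\rho\kappa^2).
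$$

Add these three expressions and (A.5), and note that $s\sum\ell_kV_{kk}=\Delta$. With $u'=(I-\Pi)u$, the result is

$$
E\|\hat g-g\|^2\le\|u\|^2+2\langle\Pi u,Vu'\rangle+\langle u',Vu'\rangle+s\sum\ell_k^2+\Delta+C\rho\kappa^2 .
$$

Here $2\langle\Pi u,Vu'\rangle\le\|V\|_{\rm op}^2\|u\|^2+\|u'\|^2$ and $\langle u',Vu'\rangle\le\|u'\|^2$. Finally, $u'$ involves only those $k$ with $a_k\ge2t$, so

$$
\|u\|^2+2\|u'\|^2\le t^{-2}\sum a_k^2\theta_k^2\le L^2/t^2 .
$$

By (A.2), the risk is at most $\rho+\Delta+C\rho\kappa^2$ throughout $\mathcal G$. $\square$

### A.4. The lower bounds in (5)–(7)

We restrict attention to functions with $\theta_k=0$ whenever $\ell_k=0$. Vectors and matrices below are indexed by $\{k:\ell_k>0\}$, a set of at most $CD$ elements. Put

$$
\Lambda=\operatorname{diag}(\ell_k),\qquad \psi_i=\big(\ell_k^{1/2}\phi_k(X_i)\big)_k,\qquad
\Sigma=n^{-1}\sum_i\psi_i\psi_i^T,\qquad Z=\Sigma-\Lambda .
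$$

Then $EZ=0$. Reparametrize by $\theta=(s\Lambda)^{1/2}\eta$, so that

$$
Y_i/\sigma=n^{-1/2}\psi_i^T\eta+e_i/\sigma .
$$

The loss of any estimator is at least $s|\hat\eta-\eta|_\Lambda^2$ for the corresponding $\hat\eta$, where $|x|_\Lambda^2=x^T\Lambda x$. By (A.2), the condition $g\in\mathcal G$ becomes

$$
\sum\ell_k(1-\ell_k)^2\eta_k^2\le\sum\ell_k(1-\ell_k). \tag{A.6}
$$

Let $z$ be a standard normal vector independent of the design and errors, and put $\zeta=(I-\Lambda)^{-1/2}z$. We use priors of the form $\eta=\Phi(\zeta)$, where $\Phi$ is smooth with bounded Jacobian matrix $\Phi'=I+F$. The choice $\Phi(\zeta)=\zeta$ gives Pinsker's Gaussian prior.

*Step 1: an information inequality.* Put $G=(I+Z+Z^4)^{-1}$. We claim that every estimator satisfies

$$
E|\hat\eta-\eta|_\Lambda^2\ge E\operatorname{tr}(\Lambda G)-C\big(\|EF\|_{\rm tr}+E\|F\|_{\rm HS}^2\big). \tag{A.7}
$$

The argument is that of van Trees (see Gill and Levit, 1995), with a weight matrix that depends on the design.

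The function $(1+x+x^4)^{-1}$ takes values in $(0,2]$, and its product with $x$ is bounded. Therefore

$$
\|G\|_{\rm op}\le2,\qquad \|G\Sigma\|_{\rm op}\le\|G\Lambda\|_{\rm op}+\|GZ\|_{\rm op}\le C. \tag{A.8}
$$

Write $\mathcal X$ for the design. Let $U$ be minus the gradient in $\zeta$ of the log joint density of $\zeta$ and the responses, given $\mathcal X$:

$$
U=(I-\Lambda)\zeta-\Phi'^{\,T}n^{-1/2}\sum_i\psi_ie_i/\sigma .
$$

Integration by parts in $\zeta$ shows that $U$ has mean zero given the data, and that $E(\eta U^T\mid\mathcal X)=I+\bar F$, where $\bar F=EF$. Direct calculation gives

$$
E(UU^T\mid\mathcal X)=I+Z+\bar F^T\Sigma+\Sigma\bar F+E(F^T\Sigma F\mid\mathcal X).
$$

We may suppose that the left side of (A.7) is finite. Expanding $E|\eta-\hat\eta-GU|_\Lambda^2\ge0$ gives

$$
\begin{aligned}
E|\hat\eta-\eta|_\Lambda^2\ge{}&E\operatorname{tr}\big[\Lambda\{2G-G(I+Z)G\}\big]
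+2E\operatorname{tr}(\Lambda G\bar F^T)\\
&-2E\operatorname{tr}(G\Lambda G\Sigma\bar F)-E\operatorname{tr}(G\Lambda GF^T\Sigma F).
\end{aligned}
$$

In the first term, $2G-G(I+Z)G=G+GZ^4G\ge G$. By (A.8), the next two terms are each at most $C\|\bar F\|_{\rm tr}$ in absolute value. Since $F$ is independent of the design, the last expectation is at most

$$
4E\operatorname{tr}(F^T\Sigma F)=4E\operatorname{tr}(F^T\Lambda F)\le4E\|F\|_{\rm HS}^2 .
$$

This proves (A.7).

*Step 2: the main term.* For all real $x$,

$$
(1+x+x^4)^{-1}\ge1-x+x^2-x^3-Cx^4 .
$$

Applying this to the eigenvalues of $Z$,

$$
E\operatorname{tr}(\Lambda G)\ge D+E\operatorname{tr}(\Lambda Z^2)-E\operatorname{tr}(\Lambda Z^3)-C\,E\operatorname{tr}Z^4 .
$$

Write $Z=n^{-1}\sum Z_i$, where the matrices $Z_i=\psi_i\psi_i^T-\Lambda$ are independent and centred. By (A.1),

$$
\|Z_i\|_{\rm op}\le CD,\qquad EZ_i^2=E\big(|\psi_i|^2\psi_i\psi_i^T\big)-\Lambda^2\le CD\,I .
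$$

In particular $E\operatorname{tr}Z_i^2\le CD^2$. For the quadratic term,

$$
s\,E\operatorname{tr}(\Lambda Z^2)=\frac sn\Big\{E\big(|\psi_1|^2\,\psi_1^T\Lambda\psi_1\big)-\sum\ell_k^3\Big\}\ge\Delta-\rho/n .
$$

For the cubic term,

$$
|E\operatorname{tr}(\Lambda Z^3)|=n^{-2}|E\operatorname{tr}(\Lambda Z_1^3)|\le Cn^{-2}D\,E\operatorname{tr}Z_1^2\le C\kappa^2D .
$$

For the quartic term, use $\operatorname{tr}(Z_1Z_2Z_1Z_2)\le\operatorname{tr}(Z_1^2Z_2^2)$ to obtain

$$
E\operatorname{tr}Z^4\le n^{-3}E\operatorname{tr}Z_1^4+3n^{-2}\operatorname{tr}\{(EZ_1^2)^2\}\le C\kappa^2D .
$$

Therefore

$$
s\,E\operatorname{tr}(\Lambda G)\ge\rho+\Delta-\rho/n-C\rho\kappa^2. \tag{A.9}
$$

The risk of a linear estimator is a quadratic function of $\eta$. So its average under $\eta=\zeta$ is unchanged if the $z_k$ are replaced by independent random signs, and the resulting prior satisfies (A.6) with equality. Hence (A.7), with $F=0$, and (A.9) prove the lower bound in (6).

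*Step 3: a prior supported by $\mathcal G$.* For general estimators we need a map $\Phi$ whose values satisfy (A.6), and for which

$$
\|EF\|_{\rm tr}+E\|F\|_{\rm HS}^2\le C. \tag{A.10}
$$

By (C), for a sufficiently small constant $c_1>0$ the set $\mathcal K=\{k:c_1t\le a_k\le t/2\}$ has at least $cD$ elements. On this set $\frac12\le\ell_k\le1-c_1$. Let $P$ be the coordinate projection onto $\mathcal K$, and put

$$
q_k=\ell_k(1-\ell_k),\qquad Q=\sum q_k(z_k^2-1),\qquad S=\sum_{k\in\mathcal K}q_kz_k^2,\qquad \bar S=ES\asymp D .
$$

Fix a smooth function $\chi_0$ with values in $[0,1]$, equal to 1 on $[-\frac18,\frac18]$ and to 0 outside $[-\frac14,\frac14]$. Define

$$
\chi=\chi_0(Q/\bar S)\,\chi_0(S/\bar S-1),\qquad
\delta=(1-Q/S)^{1/2}-1,\qquad
\Phi(\zeta)=\chi\,(\zeta+\delta P\zeta).
$$

On the support of $\chi$ we have $S\ge\frac34\bar S$ and $|Q/S|\le\frac13$. Thus $\Phi$, extended by zero, is smooth and compactly supported.

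For $\eta=\zeta+\delta P\zeta$, the left side of (A.6) minus the right side equals

$$
Q+\{(1+\delta)^2-1\}S=0 .
$$

Since $0\le\chi\le1$, every value of $\Phi$ satisfies (A.6).

The gradients of $Q$ and $S$ with respect to $\zeta$ have length at most $|z|$. Hence $|\nabla\delta|+|\nabla\chi|\le C|z|/D$ on the support of $\chi$. Let

$$
\mathcal A=\{|Q|<\bar S/8,\ |S-\bar S|<\bar S/8\}.
$$

Both $Q$ and $S-\bar S$ are sums of at most $CD$ independent terms $q_k(z_k^2-1)$, with $0\le q_k\le\frac14$. So their variances are at most $CD$, and Bernstein's inequality gives $\Pr(\mathcal A^c)\le Ce^{-cD}$.

On $\mathcal A$ we have $\chi=1$, and

$$
F=\delta P+(P\zeta)(\nabla\delta)^T .
$$

Since $|P\zeta|\le C|z|$, the rank-one term has trace norm and Hilbert–Schmidt norm at most $C|z|^2/D$. This bound has second moment at most $C$. For the other term, on $\mathcal A$,

$$
|\delta|\le C|Q|/D,\qquad
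\delta=-\frac{Q}{2\bar S}+O\Big\{\frac{Q^2+(S-\bar S)^2}{D^2}\Big\}.
$$

As $EQ=0$ and $\Pr(\mathcal A^c)$ is exponentially small, it follows that

$$
E(\delta^2\mathbf 1_{\mathcal A})\le C/D,\qquad |E(\delta\mathbf 1_{\mathcal A})|\le C/D .
$$

Also $\|P\|_{\rm tr}=\|P\|_{\rm HS}^2\le CD$. So the contribution of $\mathcal A$ to (A.10) is bounded.

Everywhere, we have

$$
\|F\|_{\rm HS}\le C(D^{1/2}+|\zeta||z|),\qquad \|F\|_{\rm tr}\le CD^{1/2}\|F\|_{\rm HS},
$$

and $|\zeta|^2\le t|z|^2\le CD^{1/\gamma}|z|^2$. The fourth moments of both norms of $F$ are therefore bounded by a power of $D$. By the Cauchy–Schwarz inequality, the contribution of $\mathcal A^c$ is also bounded. This proves (A.10).

The prior $\eta=\Phi(\zeta)$ is supported by $\mathcal G$. Combining (A.7), (A.9) and (A.10), and noting that $\rho/n\le s$, we obtain

$$
R\ge\rho+\Delta-C\rho\kappa^2-Cs,
$$

which is the lower bound in (5).

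In the white-noise model the information matrix for $\eta$ is exactly $\Lambda$. Steps 1 and 3 then apply with $Z=0$ and $G=I$, and give $R_0\ge\rho-Cs$. This is the lower bound in (7), and completes the proof of Theorem 2.1. $\square$
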